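# Robust confidence intervals for misspecified Cox models can have arbitrarily small limiting coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Wald and likelihood confidence intervals (CIs) for the Cox model are meant to be asymptotically valid whether or not the model holds. Both rescale a model-based statistic by an estimate of $\kappa$, the ratio of the sandwich variance to the model-based variance. Their justification tacitly requires $\kappa>0$.

We show that $\kappa$ can be zero even with bounded time-fixed covariates, continuous failure times, a positive fraction at risk at the end of follow-up, and nonsingular information. The estimator then converges at rate $n$, and its bias can dominate the robust standard error. For every $\varepsilon>0$ we construct a fixed two-arm randomized trial, with allocation about 59:41 and two baseline covariates, in which both robust CIs have limiting coverage below $\varepsilon$. In the examples the covariates almost determine the order of the failures.

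Under the same regularity conditions we obtain two sharp thresholds. With a single covariate, the robust CIs are always asymptotically valid if it has at most three levels, whereas four levels allow arbitrarily small coverage. Adding $d_n/n$ to the estimate of $\kappa$ restores validity at every fixed distribution if and only if $d_n\to\infty$.

## 1 Introduction

When the Cox model[1] is misspecified, the maximum partial likelihood estimator (MPLE) converges to a least-false parameter (Struthers and Kalbfleisch[2], 1986), and its variance is estimated by the sandwich formula of Lin and Wei[3] (1989). Shao and Guo[4] (2025) showed that the likelihood ratio statistic for one coefficient converges to $\kappa\chi^2(1)$. Dividing by an estimate $\hat\kappa$, they obtained a robust likelihood CI. It is natural to ask whether this CI is valid under all misspecification.

The answer is no. Consider the trial in Table 1, analyzed by a Cox model with treatment and a three-level stratum factor. Treatment is independent of stratum, and the least-false hazard ratio is 0.087. We will see that every participant has zero first-order influence on the treatment coefficient. Hence $\kappa=0$, and the robust statistic is a ratio of two second-order terms.

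*Table 1. A randomized trial with zero sandwich variance for the treatment effect. Exact values are in Section 4.3.*

| Stratum | Arm | Share of participants | Outcome |
|---|---|---|---|
| A | Control | 0.160 | Fails in (0, 1) |
| B | Control | 0.126 | Fails in (1, 2) |
| B | Experimental | 0.180 | Fails in (2, 3) |
| C | Control | 0.126 | Fails in (3, 4) |
| C | Experimental | 0.180 | Fails in (4, 5) |
| A | Experimental | 0.228 | Censored at 6 |

Vanishing influence functions are familiar in other settings, beginning with von Mises[5] (1947). The closest result to our limit law is that of Drton and Xiao[6] (2016), who studied Wald statistics at points where the tested function has zero gradient. Our limit has their form with an additional bias term. The issue for Cox regression is whether such points exist. They do not exist in logistic regression with nonsingular information, because the residuals are never zero. We know of no earlier example for a Cox coefficient. Work on robust tests in randomized trials (Kong and Slud[7], 1997; DiRienzo and Lagakos[8], 2001) and recent work on exactly solvable misspecified models (Akhmedov[9], 2026) concern the usual $n^{1/2}$ regime.

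Section 3 derives the limit law when $\kappa=0$ for a class of tractable distributions. Section 4 constructs the examples, including those with arbitrarily small coverage (Theorems 3 and 5). Section 5 proves that $\kappa>0$ for a single covariate with at most three levels (Theorem 6), which covers the unadjusted two-arm analysis of Shao and Guo. Section 6 determines how much must be added to $\hat\kappa$ in general (Theorem 7).

## 2 Asymptotic results by Lin and Wei (1989) and Shao and Guo (2025)

We observe $n$ independent copies of $(X,\delta,Z)$, where $X$ is the follow-up time, $\delta$ is the failure indicator and $Z\in\mathbb R^p$ is time-fixed. Put $Y(t)=I\{X\ge t\}$ and $F(t)=P(X\le t,\delta=1)$. For a given $\beta$, write $r=\exp(\beta^TZ)$ and

$$S(t)=E\{Y(t)r\},\qquad \bar Z(t)=E\{Y(t)rZ\}/S(t),\qquad \Lambda(t)=\int_0^t dF/S .$$

The population score is $u=E[\delta\{Z-\bar Z(X)\}]$, the information is $A=-\partial u/\partial\beta$, and the score residual is

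$$w=\delta\{Z-\bar Z(X)\}-r\int_0^X (Z-\bar Z)\,d\Lambda .$$

Call a distribution *regular* if $Z$ is bounded, $F$ has no atoms, $X\le\tau$ with $P(X=\tau)>0$ for some $\tau$, and $u$ has a root $\beta^*$ at which $A$ is positive definite.

The parameter of interest is the first coordinate $\varphi$ of $\beta$. At $\beta^*$, let

$$V=A^{-1}E(ww^T)A^{-1},\qquad a=1/(A^{-1})_{11},\qquad \kappa=aV_{11}.$$

Substituting the empirical distribution and the MPLE $\hat\beta$ gives $\hat A$, the residuals $W_i$, $\hat V$ and $\hat\kappa$. Let $2\Delta(\varphi_0)$ be the partial likelihood ratio statistic for $\varphi=\varphi_0$.

*Theorem 1 (Lin and Wei; Shao and Guo).* For a regular distribution, $n^{1/2}(\hat\beta-\beta^*)\to N(0,V)$ and $2\Delta(\varphi^*)\to\kappa\chi^2(1)$ in distribution. The estimators $\hat A$, $\hat V$ and $\hat\kappa$ are consistent.

For a critical value $z>0$, the robust likelihood CI is $\{\varphi_0:2\Delta(\varphi_0)\le z^2\hat\kappa\}$ and the robust Wald CI is $\hat\varphi\pm z(\hat V_{11}/n)^{1/2}$. By *limiting coverage* we mean the upper limit, as $n\to\infty$ with the distribution fixed, of the probability of covering $\varphi^*$. If $\kappa>0$, this probability tends to the nominal level.

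The profile log likelihood has second derivative $-n/(\hat A^{-1})_{11}$, with $\hat A$ evaluated at the constrained MPLE. Expanding it about $\hat\varphi$ gives

$$2\Delta(\varphi^*)=na(\hat\varphi-\varphi^*)^2\{1+o_p(1)\}. \tag{1}$$

The error is multiplicative, so (1) remains informative when $\kappa=0$.

For any vector $v$, put $Q=v^TZ$, $m=v^T\bar Z$ and $g(t)=\Lambda(t)m(t)-\int_0^t m\,d\Lambda$. Then

$$\psi:=v^Tw=\{Q-m(X)\}\{\delta-r\Lambda(X)\}-rg(X). \tag{2}$$

By Fubini's theorem, for any $\beta$,

$$u=E[Z\{\delta-r\Lambda(X)\}],\qquad Av=E\big(Z[\delta\{Q-m(X)\}-\psi]\big),\qquad E\psi=v^Tu. \tag{3}$$

The relevant choice of $v$ solves $Av=ae_1$ at $\beta^*$, where $e_1$ is the first unit vector. It has $v_1=1$ and $\kappa=E\psi^2/a$. Thus $\kappa=0$ exactly when $\psi=0$ almost surely.

## 3 Asymptotic distribution when the scale factor is zero

A *block distribution* consists of groups $k=1,\dots,K$ with masses $\pi_k>0$, covariates $z_k$ and indicators $\delta_k$. If $\delta_k=1$, the members of group $k$ fail uniformly on $(k-1,k)$. If $\delta_k=0$, they are censored at $k$. We require $\delta_1=1$ and $\delta_K=0$. All groups are at risk during the first block, so $A$ is positive definite whenever the $z_k$ affinely span $\mathbb R^p$.

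Write $r_k=\exp(\beta^Tz_k)$, $q_k=v^Tz_k$ and

$$S_k=\sum_{j>k}\pi_jr_j,\qquad \bar z_k=S_k^{-1}\sum_{j>k}\pi_jr_jz_j,\qquad m_k=v^T\bar z_k .$$

While group $k$ is failing,

$$dS=-r_kS\,d\Lambda,\qquad (z_k-\bar Z)S\ \text{ is constant}. \tag{4}$$

When mass $s$ of the group remains, $z_k-\bar Z$ equals $f_k(s)=\sum_{j>k}\pi_jr_j(z_k-z_j)/(sr_k+S_k)$. Therefore

$$u(\beta,\pi)=\sum_{k<K}\delta_k\int_0^{\pi_k}f_k(s)\,ds=\sum_{k<j}\delta_k(z_k-z_j)\frac{r_j}{r_k}\,\pi_j\log\frac{S_{k-1}}{S_k}. \tag{5}$$

This function is smooth, and it is homogeneous of degree one in $\pi$.

By (4), $d(z_k-\bar Z)=r_k(z_k-\bar Z)\,d\Lambda$, so $w$ is constant within each group. Differentiating the integral form of (5) shows that this constant is $\partial u/\partial\pi_k$. This is the case-weight interpretation of the score residual (Cain and Lange[10], 1984).

Now fix a regular block distribution. Near its mass vector, the root $\beta(\pi)$ is smooth and homogeneous of degree zero. Its Jacobian is $J=A^{-1}u_\pi$, where subscripts $\pi$ and $\beta$ denote derivatives. Let $\varphi(\pi)$ be its first coordinate. Then $\kappa=0$ is equivalent to $\nabla\varphi(\pi)=0$, which we assume for the rest of this section.

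Let $\hat\pi$ be the observed group proportions. The sample score is

$$\sum_{k<K}\delta_k\sum_{i=1}^{n\hat\pi_k}f_k(i/n),$$

with $f_k$ evaluated at $\hat\pi$. By the trapezoidal rule, it equals

$$n\,u(\beta,\hat\pi)+\tfrac12\sum_{k<K}\delta_k(\bar z_k-\bar z_{k-1})+O(n^{-1}),$$

uniformly for $(\beta,\hat\pi)$ near $(\beta^*,\pi)$. Since $\hat\beta$ is consistent, it follows that $\hat\beta-\beta(\hat\pi)=O_p(n^{-1})$ and

$$an\{\hat\varphi-\varphi(\hat\pi)\}\to b:=\tfrac12\sum_{k<K}\delta_k(m_k-m_{k-1}) \tag{6}$$

in probability.

The sums defining $\hat A$ and $W_i$ are likewise Riemann sums with mesh $1/n$. Up to $O_p(n^{-1})$, uniformly in $i$, they equal $A$ and $w$ computed at $(\beta(\hat\pi),\hat\pi)$. Hence

$$n\hat V_{11}=\sum_k\hat\pi_k\{n^{1/2}\partial_k\varphi(\hat\pi)\}^2+o_p(1). \tag{7}$$

Let $\Pi=\operatorname{diag}(\pi)$, $H=\nabla^2\varphi(\pi)$ and $G=a\Pi^{1/2}H\Pi^{1/2}$. Let $\zeta$ be a standard normal $K$-vector. The limit of $n^{1/2}(\hat\pi-\pi)$ can be written as $\Pi^{1/2}\zeta$ minus a random multiple of $\pi$. That multiple has no effect, because homogeneity gives $H\pi=-\nabla\varphi=0$. Expanding $\varphi$ to second order in (6), and $\nabla\varphi$ to first order in (7), we get

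$$\big(an(\hat\varphi-\varphi^*),\ an\hat\kappa\big)\ \to\ \big(b+\tfrac12\zeta^TG\zeta,\ |G\zeta|^2\big) \tag{8}$$

in distribution.

The first component $L$ of this limit has mean $\nu=b+\frac12\operatorname{tr}G$ and variance $\|G\|^2/2$, where $\|\cdot\|$ is the Frobenius norm. Suppose that $\hat\kappa$ is replaced by $\hat\kappa+d/n$ for a constant $d\ge0$. By (1), (8) and the portmanteau theorem, the limiting coverage of either CI is at most

$$P\{|L|\le z(|G\zeta|^2+ad)^{1/2}\}.$$

On this event, $\nu\le|L-\nu|+z|G\zeta|+z(ad)^{1/2}$. Markov's inequality now completes the proof of the following result.

*Theorem 2.* For a regular block distribution with $\kappa=0$, the convergence (8) holds. If $\nu>0$, both robust CIs, computed with $\hat\kappa+d/n$, have limiting coverage at most

$$\{(1+z)\|G\|+z(ad)^{1/2}\}/\nu. \tag{9}$$

The usual CIs correspond to $d=0$.

To compute $G$, put $\Psi=v^Tu$ with $v$ held fixed. Differentiating $\Psi(\beta(\pi),\pi)=0$ twice gives

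$$G=\Pi^{1/2}\big(\Psi_{\pi\pi}+\Psi_{\pi\beta}J+J^T\Psi_{\beta\pi}+J^T\Psi_{\beta\beta}J\big)\Pi^{1/2}. \tag{10}$$

Neither $b$ nor $G$ changes when all masses are multiplied by a constant. We therefore use unnormalized masses in the constructions.

## 4 Examples

### 4.1 Groups with zero influence

The quantities $S,\Lambda,m,g$ and $\psi$ depend only on the numbers $(\pi_k,\delta_k,r_k,q_k)$. We first choose these numbers to make $\psi=0$, and supply the covariates afterwards.

We compute forward in time from proposed values of $S_0$ and $m_0$, using

$$S_k=S_{k-1}-\pi_kr_k,\qquad (q_k-m_k)S_k=(q_k-m_{k-1})S_{k-1}.$$

These recursions can be reversed. The proposed values are therefore correct if the computation ends with $S_{K-1}=\pi_Kr_K$ and $m_{K-1}=q_K$.

Say that the process is *at rest at level $c$* between two groups if $m=c$ and $g=0$ there. It is at rest at time zero. If the next group has $q_k=c$, then by (2) that group has $\psi=0$, whether it fails or is censored. The process then remains at rest at level $c$.

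The level can be changed by a *pair* of failing groups. Fix $h\in(0,1)$, and let $y<1<x$ be the two solutions of $te^{1-t}=h$. Put

$$\theta=\frac yx,\qquad \omega=\frac{1-y}{x-y}.$$

Then $\theta e^{1-y}=e^{1-x}$, $\ \omega x+(1-\omega)y=1$ and $\omega(x-1)=(1-\omega)(1-y)$.

Suppose that the process is at rest at level $c$, with $\Lambda=t$ and $S=1/t$. The two groups of the pair have, in order,

$$(\pi,r,q)=\Big(1-e^{1-x},\ \frac1t,\ c-\omega h\Big),\qquad (\pi,r,q)=\Big(e^{1-y}-1,\ \frac\theta t,\ c+1-\omega h\Big).$$

The first group starts with $r\Lambda=1$ and $g=0$. It therefore has $\psi=0$ at its start, and hence throughout. By (4), it ends with $S=e^{1-x}/t$, $\Lambda=xt$ and $q-m=-\omega x$. Since $\psi=0$, equation (2) gives $g=\omega(x-1)xt$ at that time.

The second group starts with $q-m=1-\omega x=(1-\omega)y$ and $r\Lambda=y$. Thus

$$\psi=(1-\omega)y(1-y)-y\omega(x-1)=0.$$

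It ends with $S=\theta/t$, $\Lambda=t/\theta$ and $q-m=(1-\omega)h$. At that time $r\Lambda=1$, so (2) forces $g=0$.

In summary, a pair has $\psi=0$ and leaves the process at rest at level $c+1-h$, again with $\Lambda S=1$.

To apply (3) we need two group totals.

(i) In any group, the total of $\delta-r\Lambda(X)$ is the change in $\Lambda S$ across that group. For a failing group this follows from $d(\Lambda S)=(1-r\Lambda)\,dF$, and for a censored group it is immediate. In a pair the two totals are $-(1-h)$ and $1-h$.

(ii) In a failing group, the total of $\delta\{Q-m(X)\}$ is the constant $(q-m)S$ times the change in $\Lambda$. In a pair the two totals are $-h\omega(x-1)$ and $h\omega(x-1)$. The total is zero for a group that keeps the process at rest.

### 4.2 A trial with four doses

Take $p=1$, $v=1$ and $\beta=\log\theta$. Put $\rho=\theta^{\omega h}$, and let

$$(z_1,z_2,z_3,z_4)=(0,\ -\omega h,\ 1-\omega h,\ 1-h),$$

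$$(\pi_1,\pi_2,\pi_3,\pi_4)=\Big(\frac{e^\rho-1}{\rho},\ 1-e^{1-x},\ e^{1-y}-1,\ \theta^{(1-\omega)h}\Big).$$

Only the fourth group is censored.

Start from $S_0=r_2e^\rho$ and $m_0=0$. Since $r_1/r_2=\rho$, the first group ends at rest with $S=r_2$ and $\Lambda=1/r_2$. Groups 2 and 3 form a pair, which ends with $S=r_3=\pi_4r_4$ and $m=1-h=z_4$. Hence $\psi=0$ in every group. By (3), $u=E\psi=0$. The distribution is therefore regular, with $\beta^*=\log\theta$, $\kappa=0$ and $b=(1-h)/2$.

We next let $h\to0$. From $h/e\le y\le h$ and $xh=x^2e^{1-x}\le4/e$ we have $h^2/4\le\theta\le h$. Thus $\theta^h\to1$, and the masses tend to $(e-1,1,e-1,1)$.

Every coefficient $(z_k-z_j)r_j/r_k$ in (5) is $O(h)$. For $(k,j)=(1,2)$ and $(3,4)$, the dose difference is at most $h$ and the risk ratio tends to one. In the other cases the risk ratio is $O(\theta)$.

The second derivatives of $\pi_j\log(S_{k-1}/S_k)$ remain bounded, because

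$$|\partial_i\log S_k|\le\pi_i^{-1},\qquad |\partial_i\partial_l\log S_k|\le(\pi_i\pi_l)^{-1}.$$

Here $J=0$, so (10) gives $\|G\|=O(h)$ and hence $\nu\to1/2$. Finally, (3) and (ii) give $a=O(h)$ after the masses are normalized. The bound (9) therefore tends to zero, which proves the next theorem.

*Theorem 3.* Let $z>0$, $d\ge0$ and $\varepsilon>0$. There is a regular distribution with a single four-level covariate, and censoring only at $\tau$, under which both robust CIs have limiting coverage below $\varepsilon$. This holds even when they are computed with $\hat\kappa+d/n$.

### 4.3 A two-arm trial with three strata

Now take $h=1/2$, so that $x=2.6783$, $y=0.23196$, $\theta=0.086606$ and $\omega=0.31395$. Define

$$\gamma=\frac{e^{1-y}-1}{1-e^{1-x}}=1.4208,\qquad \rho=\log(1+\theta/\gamma)=0.059171.$$

Table 2 specifies the trial of Table 1. The first group ends at rest at level 0, with $\Lambda=S=1$. Strata B and C are pairs. They bring the process to rest at level $1=q_6$, with $S=\theta^2=\pi_6r_6$. Hence $\psi=0$ throughout.

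*Table 2. The three-stratum trial. The digit in each label is the treatment indicator.*

| $k$ | Group | $\pi_k$ | $r_k$ | $q_k$ | $S_{k-1}$ | $m_{k-1}$ | Change in $\Lambda S$ |
|---|---|---|---|---|---|---|---|
| 1 | A0 | $(e^\rho-1)/\rho$ | $\rho$ | $0$ | $e^\rho$ | $0$ | $1$ |
| 2 | B0 | $1-e^{1-x}$ | $1$ | $-\omega/2$ | $1$ | $0$ | $-1/2$ |
| 3 | B1 | $e^{1-y}-1$ | $\theta$ | $1-\omega/2$ | $e^{1-x}$ | $\omega(x-\frac12)$ | $1/2$ |
| 4 | C0 | $1-e^{1-x}$ | $\theta$ | $(1-\omega)/2$ | $\theta$ | $1/2$ | $-1/2$ |
| 5 | C1 | $e^{1-y}-1$ | $\theta^2$ | $(3-\omega)/2$ | $\theta e^{1-x}$ | $\frac12+\omega(x-\frac12)$ | $1/2$ |
| 6 | A1 | $\theta/\rho$ | $\theta\rho$ | $1$ | $\theta^2$ | $1$ | $-1$ |

In each stratum, the experimental mass is $\gamma$ times the control mass. Thus the treatment $Z_1$ is independent of stratum, and $P(Z_1=1)=\gamma/(1+\gamma)=0.587$.

Define

$$Z_2=Q-Z_1,\qquad Z_3=\log r-Z_1\log\theta .$$

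Both depend only on the stratum. Their three values, $(0,\log\rho)$, $(-\omega/2,0)$ and $((1-\omega)/2,\log\theta)$, are not collinear. Adjusting for them is therefore the same as adjusting for the stratum factor, and $A$ is positive definite. The table corresponds to $\beta=(\log\theta,0,1)^T$ and $v=(1,1,0)^T$.

The last column of Table 2 sums to zero within each stratum and within each arm. By (3) and (i), $u=0$, so $\beta=\beta^*$. The covariates of the two groups in a pair differ by $e_1$. By (3) and (ii), $Av$ is a positive multiple of $e_1$. Hence $v$ is the vector specified in Section 2, and $\kappa=0$.

Here $b=1/2$. For a sufficiently small constant $c_0>0$ and all $z\ge1$, the event $|\zeta|<c_0/z$ implies $L>z|G\zeta|$. Its probability is of order $z^{-6}$, which eventually exceeds the normal tail probability. Together with (1) and (8), this gives the following.

*Theorem 4.* The trial in Table 2 is regular and has $\kappa=0$. The sequence $n(\hat\varphi-\varphi^*)$ converges in distribution to a limit that is not identically zero. At every sufficiently high confidence level, both robust CIs have limiting coverage below the nominal level.

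### 4.4 A two-arm trial with many strata

We join $N$ copies of this trial so that $\nu$ grows like $N$ while $\|G\|=O(N^{1/2})$.

*Joining the copies.* Fix $N$, and let $\eta>0$ be small. In copy $j=0,\dots,N-1$, replace $\rho$ by a nearby value $\rho_j$, add $j$ to every $q_k$, and multiply every $r_k$ by $(\theta^2\eta)^j$. The masses in strata B and C are unchanged.

Place the copies in order, with one exception. For $j\ge1$, a small *linking group*, taken from A0 of copy $j$, fails just before A1 of copy $j-1$ is censored. All groups involved in this exchange have $q=j$, so the process stays at rest at level $j$.

To specify the masses, rescale the risks so that the last pair of copy $j-1$ ends with $\Lambda=S=1$. In these units, A0 of copy $j$ has risk $\rho_j\eta$, and the next pair must start with $\Lambda=1/\eta$ and $S=\eta$. Let A1 of copy $j-1$ be censored at $\Lambda=s_j$. Requiring its change in $\Lambda S$ to be $-1$ gives

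$$s_j\{e^{-\rho_j\eta(s_j-1)}-\eta e^{\rho_j(1-\eta s_j)}\}=1,\qquad 1\le j<N. \tag{11}$$

Its risk is $\rho_{j-1}/\theta$, so its mass is $\theta/(\rho_{j-1}s_j)$. The two parts of A0 in copy $j$ have total mass

$$M_j=\int_0^{s_j-1}e^{-\rho_j\eta t}\,dt+\frac{e^{\rho_j(1-\eta s_j)}-1}{\rho_j}.$$

Set $M_0=(e^{\rho_0}-1)/\rho_0$ and $s_N=1$. The allocation odds equal $\gamma$ in every stratum if

$$\theta/s_{j+1}=\gamma\rho_jM_j,\qquad 0\le j<N. \tag{12}$$

At $\eta=0$, equations (11) and (12) are solved by $s_j=1$ and $\rho_j=\rho$. Their Jacobian there is triangular with nonzero diagonal. The implicit function theorem gives a solution for small $\eta>0$, with

$$\rho_j=\rho+O(\eta),\qquad s_j=1+e^\rho\eta+O(\eta^2).$$

All masses are then positive, and the linking masses are $O(\eta)$.

Define $Z_2$ and $Z_3$ as before. The two parts of A0 together change $\Lambda S$ by $1$, so the verification in Section 4.3 applies unchanged. We obtain a regular distribution with $\kappa=0$ and $b=N/2$. The censoring time can be taken to depend only on $(Z_2,Z_3)$, since A0 of each copy fails before A1 of that copy is censored.

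*The limit as $\eta\to0$.* Consider the integral form of (5) and its derivatives of order at most two at $(\beta^*,\pi)$. A later copy has risk $O(\eta)$ relative to an earlier one, and covariate differences are $O(|\log\eta|)$.

For a failing group other than a linking group, the denominator of $f_k$ contains A1 of its own copy. Deleting the later copies therefore changes its term, and the derivatives of that term, by $O(\eta|\log\eta|^3)$.

For a linking group, the denominator contains A1 of the preceding copy. Derivatives of its term are $O(|\log\eta|^3)$ if they involve its own mass, and $O(\eta|\log\eta|^3)$ otherwise. In (10), every derivative with respect to a linking mass is multiplied by the square root of that mass, which is $O(\eta^{1/2})$. The linking groups therefore contribute nothing in the limit.

It follows that $G$ converges, apart from zero rows and columns, to the matrix (10) for the score $\sum_j u^\circ(\beta,\pi^{(j)})$. Here $u^\circ$ is the score of Section 4.3 and $\pi^{(j)}$ contains the masses of copy $j$. This sum has information $NA^\circ$ and Jacobian $N^{-1}(J^\circ,\dots,J^\circ)$. The limit of $G$ is thus

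$$I_N\otimes G_0+N^{-1}\mathbf 1\mathbf 1^T\otimes G_1,$$

where $G_0$ is the first term of (10) for Table 2, and $G_1$ is the sum of the other three terms. Neither depends on $N$. Consequently

$$\lim_{\eta\to0}\nu=\tfrac N2(1+\operatorname{tr}G_0)+\tfrac12\operatorname{tr}G_1,\qquad \lim_{\eta\to0}\|G\|\le N^{1/2}\|G_0\|+\|G_1\|. \tag{13}$$

*The trace.* Differentiating the last expression in (5) twice with respect to $\pi_j$ gives

$$(G_0)_{jj}=\pi_jr_j\left\{\delta_j\frac{m_{j-1}-q_j}{S_{j-1}}+r_j\sum_{k<j}\frac{\pi_k}{S_{k-1}S_k}(2q_j-m_{k-1}-m_k)\right\}.$$

From Table 2, the factors $\pi_k/(S_{k-1}S_k)$ for $k=1,\dots,5$ are $0.9710$, $4.357$, $71.47$, $580.8$ and $9529$. To three decimals, the diagonal of $G_0$ is

$$(0,\ -0.120,\ -0.033,\ -0.085,\ -0.040,\ -0.058).$$

Hence $1+\operatorname{tr}G_0>0.6$. By (13), the limit as $\eta\to0$ of the bound (9) with $d=0$ is $O(N^{-1/2})$. Choosing $N$ large and then $\eta$ small, we arrive at our main result.

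*Theorem 5.* Let $z>0$ and $\varepsilon>0$. There is a regular distribution under which both robust CIs for the treatment coefficient have limiting coverage below $\varepsilon$, and which has the following properties:

- The working model contains a binary treatment and two baseline covariates with finitely many values.
- Treatment is assigned independently of the covariates, with probability $\gamma/(1+\gamma)\approx0.587$.
- The censoring time depends only on the baseline covariates.

## 5 When the scale factor is positive

There is a simple sufficient condition. Suppose that, for every covariate value, observed failures have a positive density on a common interval $(0,t_0)$. If $\psi=0$, letting $X\to0$ in (2) shows that $Q$ is almost surely constant. This contradicts $v^TAv>0$, so $\kappa>0$.

For a scalar $Z$ with at most three values, no such condition is needed. Consider a regular distribution of this kind, take $v=1$, and suppose that $\psi=0$.

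Replacing $X$ by $\Lambda(X)$ preserves the risk sets at almost all failures. Participants with $\Lambda(X)=0$ enter no such risk set and can be discarded. We may therefore assume that $\Lambda(t)=t$ and $X>0$. Put $c(t)=t^{-1}\int_0^tm$, so that $m=c+g/t$ and $c'=g/t^2$ almost everywhere.

Failures occur arbitrarily early, so (2) shows that $m(0+)$ is a value of $Z$. It is also a strictly positive weighted average of all the values, of which there are at least two because $A>0$. Hence there are three values, and $m(0+)$ is the middle one, say $z_0$.

For a censored participant, $\psi=0$ means $Z=c(X)$. Since $c(X)$ lies strictly between the extreme values, only participants with $Z=z_0$ can be censored. Applying this at $\tau$ gives

$$c(\tau)=z_0=c(0+). \tag{14}$$

Let $D=Sg$. For each $t$ we have $E\{r\int_0^{X\wedge t}(Z-m)\}=0$. Splitting this expectation according to whether $X\ge t$, and using $\psi=0$, gives

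$$D(t)=-E[\delta\{Z-m(X)\};\,X<t].$$

Thus $D$ is Lipschitz and $D(0)=0$. The score equation gives $D(\tau)=0$.

By (2), a failure at time $t$ satisfies

$$\{Z-m(t)\}(1/r-t)=g(t). \tag{15}$$

Since $dF=S\,dt$, it follows that almost everywhere

$$D'(t)=-D(t)\,E\{(1/r-t)^{-1}\mid\delta=1,\ X=t\}.$$

Let $t_1\le t_2\le t_3$ be the values of $1/r$, so that $t_2$ belongs to $z_0$. Away from these points the conditional expectation is bounded. By Gronwall's inequality, every component of $\{D\ne0\}$ has both endpoints in $\{t_1,t_2,t_3\}$.

If $D$ vanished identically, then $m=z_0$. By (15), participants with an extreme value of $Z$ would all fail at time $1/r$, and $F$ would have an atom. So $D$ is not identically zero, and by (14) it takes both signs. The components must therefore be $(t_1,t_2)$ and $(t_2,t_3)$.

On $(t_1,t_2)$,

$$m(t)-z_0=\frac{g(t)}t+\int_{t_1}^t\frac{g(s)}{s^2}\,ds$$

has the same sign as $g(t)$. Equation (15) then excludes failures with $Z=z_0$ in this interval. The conditional expectation is consequently bounded just to the left of $t_2$, and Gronwall's inequality prevents $D$ from reaching zero there. This contradiction proves the following theorem.

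*Theorem 6.* For every regular distribution with a single covariate taking at most three values, $\kappa>0$, and the coverage of both robust CIs tends to the nominal level. By Theorem 3, three cannot be replaced by four.

## 6 Corrected likelihood confidence intervals

For a deterministic sequence $d_n\ge0$, consider the CI

$$\{\varphi_0:2\Delta(\varphi_0)\le z^2(\hat\kappa+d_n/n)\}. \tag{16}$$

Enlarging a possibly degenerate variance estimate is an established device; Shi[11] (2015) uses it for Vuong's test. We determine how much is needed here.

Take any regular distribution with $\kappa=0$, and evaluate all quantities at $\beta^*$. Let $\hat S$ be the empirical version of $S$. Define the mean-zero processes

$$C_i(t)=Y_i(t)r_i\{Q_i-m(t)\},\qquad R_i(t)=\delta_iI\{X_i\le t\}-r_i\Lambda(X_i\wedge t),$$

with sample averages $\bar C$ and $\bar R$. The sample score $U$ satisfies the exact identity

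$$n^{-1}v^TU(\beta^*)=n^{-1}\sum_i\psi_i-\int_0^\tau(\bar C/\hat S)\,d\bar R.$$

The first term on the right is zero.

Both $\bar C$ and $\hat S-S$ are $O_p(n^{-1/2})$ uniformly in $t$. Moreover, $S$ is bounded away from zero and $\bar R$ has bounded variation. Replacing $\hat S$ by $S$ therefore changes the integral by $O_p(n^{-1})$. The result is

$$n^{-2}\sum_{i,j}\int_0^\tau(C_i/S)\,dR_j .$$

Its kernel is bounded and centered in each argument, so it too is $O_p(n^{-1})$.

The third derivatives of the normalized log likelihood are bounded, and $\hat A(\beta^*)-A=O_p(n^{-1/2})$. Expanding $v^TU(\hat\beta)=0$ now gives

$$a(\hat\varphi-\varphi^*)=v^TA(\hat\beta-\beta^*)=O_p(n^{-1}).$$

By (1), $2\Delta(\varphi^*)=O_p(n^{-1})$. Thus the coverage of (16) tends to one if $d_n\to\infty$.

When $\kappa>0$, Theorem 1 applies directly. Conversely, if $d_n\le d$ along a subsequence, Theorem 3 makes the coverage arbitrarily small along that subsequence. We have shown the following.

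*Theorem 7.* For every regular distribution with $\kappa=0$, we have $\hat\varphi-\varphi^*=O_p(n^{-1})$. The lower limit of the coverage of (16) is at least the nominal level at every regular distribution if and only if $d_n\to\infty$. If also $d_n=o(n)$, the coverage tends to the nominal level whenever $\kappa>0$.

## 7 Discussion

Theorem 1 remains true in all our examples, with degenerate limits for the coefficient of interest. The step that fails is the division by $\hat\kappa$. No fixed increase in the critical value repairs it, since Theorems 3 and 5 hold for every $z$. Taking $d_n=\log n$ in (16) does repair it at each fixed regular distribution, with no first-order cost when $\kappa>0$. We make no claim of uniform or finite-sample coverage for that CI.

In these examples the ordinary likelihood CI covers $\varphi^*$ with probability tending to one, because $2\Delta(\varphi^*)\to0$. The undercoverage is thus caused by the robust correction itself.

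The examples are extreme, and they do not suggest that robust CIs usually perform badly. By Section 5, exact degeneracy is impossible when every covariate value has a positive failure density from the start of follow-up. The examples also have a nonzero treatment effect, so they do not conflict with results on robust tests of no treatment effect[7,8].

The allocation in Theorem 5 can be made 1:1 if each control is lost at time zero, independently, with probability $1-1/\gamma\approx0.30$. Such participants do not affect either CI. Whether the same failure can occur with 1:1 allocation and censoring independent of treatment is not settled here.
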